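# Resilient Feedback Design for Structured Systems: Approximation Ratio ln n + O(γ) and Conditional Optimality of Both Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies feedback patterns that keep a structured system with $n$ states free of structurally fixed modes after any $\gamma\ge1$ feedback links fail. Gundeti, Moothedath and Chaporkar showed that this property is hard to verify and that a sparsest such pattern is hard to approximate within $(1-o(1))\ln n$. We strengthen both results under standard parameterized hypotheses, even for irreducible systems. Unless $k$-Clique has a randomized fixed-parameter algorithm, the number of failures needed to create a fixed mode has no fixed-parameter approximation within any computable function of that number, and the design problem has no polynomial-time approximation with ratio $o(\gamma)+n^{o(1)}$. Unless FPT = W[1], neither problem has a polynomial-time $n^{o(1)}$-approximation. We then give a deterministic polynomial-time design algorithm for every feasible instance in which all links are available at unit cost. Its ratio is $\ln n+O(\gamma)$ in general and $O(\gamma)$ for irreducible systems.

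**Index Terms.** Structured systems, fixed modes, link failures, approximation algorithms, parameterized complexity.

## 1. Introduction

A decentralized controller uses only some of the possible links from sensors to actuators. When only the zero pattern of the plant is known, these links permit generic pole placement by dynamic feedback exactly when there are no structurally fixed modes (SFMs). Since links can fail, it is natural to ask that this property survive the loss of any $\gamma$ of them.

Gundeti, Moothedath and Chaporkar [1] posed the resulting verification and design problems. They proved that deciding whether $\gamma$ failures can create an SFM is NP-complete, and that a sparsest resilient pattern is hard to approximate within $(1-o(1))\ln n$. Their $O(\log n)$-approximation concerns a variant with a structurally cyclic plant and only "back-edge" links. They gave no approximation algorithm for the design problem as originally posed, with an arbitrary plant and all links available at unit cost.

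Our contributions are the following. The first two hold even for irreducible systems.

- **Verification.** Let $\mu$ be the least number of link failures that creates an SFM. For every computable $g$, distinguishing $\mu\le k$ from $\mu>g(k)n^{o(1)}$ is not fixed-parameter tractable in $k$, unless $k$-Clique has a randomized fixed-parameter algorithm. Unless FPT = W[1], $\mu$ has no polynomial-time $n^{o(1)}$-approximation (Theorem 4.4).
- **Hardness of design.** Let $\gamma$ be part of the input. Under the same two hypotheses, respectively, the design problem has no polynomial-time approximation with ratio $o(\gamma)+n^{o(1)}$, and none with ratio $n^{o(1)}$ (Theorem 4.7).
- **Approximation of design.** Every feasible instance can be approximated in deterministic polynomial time within $1+\ln n+18(\gamma+1)$. The logarithm disappears for irreducible systems (Theorem 5.6).

Thus the linear dependence on $\gamma$ is optimal under the randomized hypothesis. For each fixed $\gamma$, the coefficient of $\ln n$ is optimal unless P = NP (Proposition 4.8). Our two hypotheses are stronger than P ≠ NP, and all $o(\cdot)$ bounds are understood to be effective, as specified in Section 3.

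Section 2 states the problems and Section 3 collects known tools. Section 4 proves the lower bounds, Section 5 presents the algorithm, and Section 6 concludes.

### A. Related Work

Pequito et al. [3] design resilient patterns for structurally cyclic plants with dedicated inputs and outputs by combining disjoint feasible patterns. Without failures, input-output selection has a logarithmic approximation [4], and feedback selection with link costs is studied in [5]. Recent work gives exact parameterized algorithms for fault-tolerant matroid bases [6], [7] and for dedicated actuator placement [8], as well as a $3/2$-approximation for one actuator failure [8]. We know of no earlier bound of the form $O(\gamma+\log n)$ for the general problem of [1], and of no superlogarithmic lower bound for it.

Destroying structural controllability at least cost is NP-hard [9], and finding a small violator of Hall's condition is W[1]-hard [10]. To create a gap, we use the threshold-graph idea of Lin [11], with a random family and with the norm graphs of [14]. Our passage from bicliques to dependent sets follows Bhattacharyya et al. [12]. Hardness results for codes and lattices [12], [13] may choose numerical coefficients, whereas here dependence must be forced by the zero pattern alone.

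A gap for verification does not by itself give a gap for design, because one weak spot may be cheap to repair. Lemma 4.6 supplies the missing step. It spreads out a solution by random masking, in the spirit of Feige and Kilian [15].

Our algorithm uses successive matroid bases, as in [6], [7], and the cyclic linking of a maximal matching, as in [3], [16]. Our rank cuts are a structural form of the Anderson–Clements test [17].

## 2. Problem Formulation

Let $(\bar A,\bar B,\bar C)$ be the zero pattern of a system $\dot x=Ax+Bu$, $y=Cx$. Its sets of states, inputs and outputs are $X,U,Y$, of sizes $n,m,p$. We identify a structured feedback matrix with a set $K\subseteq U\times Y$ of *links*, where $(u,y)$ feeds output $y$ to input $u$.

The set $K$ is *admissible* if there are no SFMs. This means that, for some numerical realization, the matrices $A+B\widetilde KC$ with $\widetilde K$ supported on $K$ have no common eigenvalue. It is *$\gamma$-resilient* if $K\setminus F$ is admissible whenever $|F|\le\gamma$.

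### A. Verification Problem

**Problem 2.1.** Given an admissible $K$ and an integer $\gamma\ge1$, decide whether $K$ is $\gamma$-resilient.

Equivalently, decide whether $\mu(K)>\gamma$, where $\mu(K)$ is the least size of a set $F$ for which $K\setminus F$ is not admissible.

### B. Design Problem

**Problem 2.2.** Given a system and $\gamma\ge1$ such that $U\times Y$ is $\gamma$-resilient, find a $\gamma$-resilient set of minimum size.

We write $\mathrm{OPT}$ for this size. Feasibility is assumed, as in [1]. An approximation algorithm is deterministic and must return a $\gamma$-resilient set on every feasible instance.

## 3. Notation, Preliminaries and Existing Results

The open-loop digraph has an edge $x_j\to x_i$, $u_j\to x_i$ or $x_j\to y_i$ for each free $(i,j)$ entry of $\bar A$, $\bar B$ or $\bar C$, respectively. A link $(u,y)$ adds the edge $y\to u$. The system is *irreducible* if the digraph on $X$ is strongly connected, and *structurally cyclic* if that digraph is spanned by disjoint cycles.

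**Proposition 3.1** ([2]). A set $K$ is admissible if and only if, in the closed-loop digraph,

- (a) every state lies in a strongly connected component that contains a link, and
- (b) some family of vertex-disjoint cycles covers all states.

The *rank* of a pattern is its rank when its nonzero entries are independent indeterminates. It equals the matching number of the associated bipartite graph, so it is computable in polynomial time. By König's theorem, it is also the least number of rows and columns covering all nonzero entries.

**Proposition 3.2** ([4]). Condition (b) holds if and only if
$$
T(K)=\begin{pmatrix}\bar A&\bar B&0\\0&I_m&K\\ \bar C&0&I_p\end{pmatrix}
$$
has rank $n+m+p$.

Write $H(j)=1+\frac12+\dots+\frac1j$ and $[j]=\{1,\dots,j\}$.

**Proposition 3.3.**

(i) ([18]) Let $\psi$ be an integer-valued nondecreasing submodular function whose single-element increments are at most $\lambda$. The greedy algorithm reaches the maximum of $\psi$ with at most $H(\lambda)$ times the least possible number of elements.

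(ii) ([19]) The greedy hitting set of $\lambda$ nonempty sets has size at most $H(\lambda)$ times the minimum weight of a fractional hitting set.

**Proposition 3.4** ([14]). Let $\mathrm{Nm}:\mathbb F_{q^j}\to\mathbb F_q$ be the norm. For distinct $\alpha_1,\dots,\alpha_j\in\mathbb F_{q^j}$ and any $\beta_1,\dots,\beta_j\in\mathbb F_q$, the equations $\mathrm{Nm}(w+\alpha_i)=\beta_i$ have at most $j!$ common solutions $w$.

An FPT algorithm runs in time $f(k)$ times a fixed polynomial in the input size. Throughout, $f$ denotes a computable function that may change between occurrences. We use two hypotheses, of which the second implies the first.

- **(H1)** $k$-Clique has no FPT algorithm, that is, FPT ≠ W[1].
- **(H2)** $k$-Clique has no bounded-error randomized FPT algorithm.

**Definition 3.5.** A function $\rho(\gamma,n)$ is *sublinear* if, for every integer $D\ge1$, one can compute $b_0$ such that $\rho(b,n)\le b/D$ whenever $b\ge b_0$ and $n\le b^D$. A function $\sigma(n)$ is *subpolynomial* if it is sublinear when regarded as a function of $(\gamma,n)$.

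With effective rates, $n^{o(1)}$ is subpolynomial, and both $o(\gamma)+n^{o(1)}$ and $\gamma^{1-\epsilon}n^{o(1)}$ are sublinear.

## 4. Complexity Results

Both lower bounds use one construction. It turns a clique in a graph into many disjoint weak spots of a structured system.

### A. Complexity of the Verification Problem

Fix $\kappa\ge3$ and put $s=\binom\kappa2$. For an integer $b\ge2$ we use two parameter settings. In both, $h=sa+1$.

| Setting | $a$ | $\gamma$ | $q$ is the least power of two that is at least | $W$ |
|---|---|---|---|---|
| random | $2(\kappa+1)^2$ | $b$ | $(32h\gamma^2)^{2\kappa+2}$ | a set of size $2hq^\kappa$ |
| explicit | $(3b)^{\kappa+1}$ | $ab$ | $2h$ | $\mathbb F_{q^{\kappa+1}}$ |

With $c_\kappa=3s(\kappa+1)^2$, both settings satisfy
$$
2hq^\kappa\le|W|\le q^{\kappa+1},\qquad \gamma<|W|,\qquad \gamma/h\ge b/c_\kappa. \tag{1}
$$

Consider maps $\varphi_v:W\to[q]$ for $v\in[\nu]$. The *point* of a pair $(v,w)$ is $w$, and its *bucket* is $(v,\varphi_v(w))$. A nonempty set $R\subseteq[\nu]\times W$ is a *tangle* if each point occurring in $R$ belongs to at least $\kappa+1$ pairs of $R$, and each bucket occurring in $R$ belongs to at least $a$ pairs of $R$.

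**Lemma 4.1.** Let $\nu\le q^\kappa$.

(i) In the random setting, independent uniformly random maps have no tangle of size at most $2\gamma$, with probability at least $2/3$.

(ii) In the explicit setting, identify $[q]$ with $\mathbb F_q$ and choose distinct $\alpha_v\in W$. The maps $\varphi_v(w)=\mathrm{Nm}(w+\alpha_v)$ have no such tangle.

*Proof.* (i) A tangle of size $j$ has at most $j/a$ buckets and at most $j/(\kappa+1)$ points. Describe it by a list of $\lfloor j/a\rfloor$ buckets, a list of $\lfloor j/(\kappa+1)\rfloor$ points, and $j$ pairs of indices into these lists. Repetitions in the lists are allowed.

A description that prescribes $\varphi_v(w)$ at $j$ distinct pairs $(v,w)$ is realized with probability $q^{-j}$. For $j\le2\gamma$, a tangle of size $j$ therefore exists with probability at most
$$
(\nu q)^{j/a}\,|W|^{j/(\kappa+1)}\,j^{2j}q^{-j}
\le\left(2hj^2q^{-1/(2\kappa+2)}\right)^j\le4^{-j}.
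$$
These bounds sum to at most $1/3$.

(ii) Suppose a tangle $R$ has $c$ buckets. It has at least $a$ points, and each point lies in $\kappa+1$ buckets with distinct indices $v$. Proposition 3.4 gives
$$
a\le(\kappa+1)!\binom c{\kappa+1}\le c^{\kappa+1}.
$$
Hence $c\ge3b$ and $|R|\ge ac>2\gamma$. ∎

**Algorithm 4.1** (Construction of a structured system).

*Input:* a graph $\Gamma=([\nu],E)$ with $|E|\ge2s$, integers $\kappa\ge3$ and $b_0\ge2$, and one of the two settings.

1. Take the least $b\ge b_0$ for which $q^\kappa\ge\nu$, and construct the maps of Lemma 4.1.
2. Let $E\times W$ be the set of *items*, and put $N=|E||W|$. Create a block of $s-1$ *slots* for each $w\in W$, and a block of $a$ slots for each element of $E\times[q]^2$. An item $(e,w)$, where $e=vv'$ and $v<v'$, is adjacent to all slots in the blocks $w$ and $(e,\varphi_v(w),\varphi_{v'}(w))$.
3. Create a state $x_i$, an input $u_i$ and an output $y_i$ for each item $i$. Input $u_i$ actuates only $x_i$. Every output senses all item states.
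4. Assign to each slot a different item state. Add an edge from that state to $x_i$ for every item $i$ adjacent to the slot.
5. Add states $x_0,x_0'$. Join $x_0$ in both directions to $x_0'$ and to all item states.

Step 4 is possible because the number of slots is $(s-1)|W|+aq^2|E|\le N/2+N/2$. Step 5, which is taken from [1], makes the system irreducible.

Increasing $b$ by one multiplies $q$ by at most a computable function of $\kappa$. Hence $q^\kappa\le f(\kappa,b_0)\nu$. Also $n=N+2\le|W|^3\le q^{4\kappa}$, and $q$ is at most a power of $b$ whose exponent depends only on $\kappa$. For a computable $D(\kappa)$, we obtain
$$
n\le f(\kappa,b_0)\nu^4,\qquad n\le b^{D(\kappa)}. \tag{2}
$$
The construction takes time $f(\kappa,b_0)\nu^{O(1)}$.

Call a set $F$ of items *deficient* if it has fewer than $|F|$ adjacent slots.

**Lemma 4.2.**

(i) For any choice of the maps, if $Q$ is a $\kappa$-clique of $\Gamma$, then $E(Q)\times W$ contains at least $|W|/(2h)$ disjoint deficient sets of size $sh$.

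(ii) If $\Gamma$ has no $\kappa$-clique and there is no tangle of size at most $2\gamma$, then every deficient set has more than $\gamma$ items.

*Proof.* (i) Partition $W$ into at most $q^\kappa$ classes according to $(\varphi_v(w))_{v\in Q}$. Split each class into groups of size $h$, discarding the remainder. At most $hq^\kappa\le|W|/2$ points are discarded. For each group $W'$, the set $E(Q)\times W'$ has $sh$ items and $sa+h(s-1)=sh-1$ adjacent slots.

(ii) Let $F$ be an inclusion-minimal deficient set. Every block adjacent to $F$ is adjacent to more items of $F$ than it has slots. Otherwise, removing those items would leave a smaller deficient set.

Put $R=\{(v,w):(e,w)\in F,\ v\in e\}$. Each point occurring in $F$ occurs with at least $s$ distinct edges. These span at least $\kappa+1$ vertices, because $\Gamma$ has no $\kappa$-clique. The blocks of size $a$ show that every bucket of $R$ belongs to more than $a$ pairs. Thus $R$ is a tangle, and $2|F|\ge|R|>2\gamma$. ∎

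Let $K_\Delta=\{(u_i,y_i):i\text{ an item}\}$ be the diagonal pattern.

**Lemma 4.3.** In the constructed system:

(i) Every $\gamma$-resilient set has at least $\gamma+1$ links at the inputs of each deficient set $F$. Also $\mu(K_\Delta)\le|F|$.

(ii) $K_\Delta$ is admissible. It is $\gamma$-resilient if no deficient set has size at most $\gamma$.

(iii) $U\times Y$ is $\gamma$-resilient.

*Proof.* The only cycle through $x_0'$ is its 2-cycle with $x_0$. In a family of cycles satisfying (b), the predecessor of $x_i$ is therefore $u_i$ or the state of a slot adjacent to $i$. These predecessors are distinct. Hence some input of each deficient set lies on a cycle, and so has a link. Removing all links at those inputs destroys admissibility, which proves (i).

Now let $F$ be a proper subset of the items that can be matched to distinct slots. Suppose $K$ contains a matching from the inputs $u_i$, $i\notin F$, to distinct outputs. Choose predecessors as follows:

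- for $i\in F$, give $x_i$ the state of its slot;
- for $i\notin F$, give $x_i$ the input $u_i$, and give $u_i$ its matched output;
- give the $N-|F|$ matched outputs the $N-|F|$ item states not yet used as predecessors.

This defines a permutation of the vertices involved. Its cycles, together with the 2-cycle, establish (b). Condition (a) holds because the system is irreducible and every link lies on a cycle through a state. So $K$ is admissible.

Part (ii) now follows from Hall's theorem and $\gamma<N$. For (iii), split $U\times Y$ into $N$ perfect matchings. One survives any $\gamma$ failures, and we take $F=\emptyset$. ∎

**Theorem 4.4.** Let $g$ be computable and $\sigma$ subpolynomial. The following hold even for irreducible systems with diagonal feedback.

(i) Under (H2), no algorithm with running time $f(k)n^{O(1)}$ distinguishes $\mu\le k$ from $\mu>g(k)\sigma(n)$.

(ii) Under (H1), no polynomial-time algorithm computes a number between $\mu$ and $\sigma(n)\mu$.

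*Proof.* Apply Algorithm 4.1 to an instance of $\kappa$-Clique. Instances with fewer than $2s$ edges are solved directly. By Lemmas 4.1–4.3, a clique gives $\mu(K_\Delta)\le sh$. If there is no clique, then $\mu(K_\Delta)>\gamma$, always in the explicit setting and with probability at least $2/3$ in the random setting.

For (i), use the random setting. Then $k=sh$ depends only on $\kappa$. By (2) and Definition 3.5, we can compute $b_0$ from $\kappa$ so that $g(k)\sigma(n)\le b=\gamma$.

For (ii), use the explicit setting and choose $b_0$ so that $\sigma(n)\le b/(sc_\kappa)$. By (1), $\sigma(n)sh\le\gamma$.

In each case the supposed algorithm decides $\kappa$-Clique, contrary to the hypothesis. ∎

### B. Complexity of the Design Problem

A sparse resilient design will yield a small set of edges meeting every clique of $\Gamma$. We show that finding such sets is enough to solve Clique. The first lemma will be used to equalize the sizes of the edge classes of a multipartite graph.

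**Lemma 4.5.** Let $\ell\ge1$ be an integer. Suppose integers $d_{\alpha\beta}\in[0,\ell]$ are given for the unordered pairs from $[\kappa]$, and the pairs with $d_{\alpha\beta}>0$ form a graph of maximum degree at most $9$. In deterministic time $f(\kappa)\ell^{O(1)}$, one can find sets $S_\alpha\subseteq[68\ell]$ with
$$
51\ell+d_{\alpha\beta}-2^\kappa\le|S_\alpha\cup S_\beta|\le51\ell+d_{\alpha\beta}\qquad(\alpha\ne\beta).
$$

*Proof.* Partition the graph greedily into $17$ matchings, some possibly empty. Define a random $\xi\in\{0,1\}^\kappa$ as follows. Choose one matching uniformly and draw independent fair bits. For each pair $\alpha<\beta$ in that matching, independently with probability $d_{\alpha\beta}/\ell$, replace $\xi_\beta$ by $1-\xi_\alpha$.

Given the matching, all bits are fair, and any two bits not matched together are independent. Therefore
$$
\Pr[\xi_\alpha=1\text{ or }\xi_\beta=1]=\frac34+\frac{d_{\alpha\beta}}{68\ell}.
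$$
Compute the distribution of $\xi$ exactly. For each $\eta\in\{0,1\}^\kappa$, create $\lfloor68\ell\Pr[\xi=\eta]\rfloor$ elements and place them in the sets $S_\alpha$ with $\eta_\alpha=1$. Rounding loses at most $2^\kappa$ elements in each union. ∎

**Lemma 4.6.** Suppose an algorithm takes a graph $\Gamma=([\nu],E)$, an integer $\kappa\ge3$ and a rational $\delta>0$, runs in time $f(\kappa,\delta)\nu^{O(1)}$, and returns $Z\subseteq E$ such that

1. $Z$ contains an edge of every $\kappa$-clique;
2. $|Z|\le\delta|E|$ if $\Gamma$ has no $\kappa$-clique.

Then (H1) is false. If the algorithm is randomized, with property 1 always holding and property 2 holding with probability at least $2/3$, then (H2) is false.

*Proof.* We decide whether a graph $\Gamma_0$ on $\mathbb Z_\omega$, with at least one edge, has a $k$-clique, where $k\ge3$.

**Step 1: constraints of bounded degree.** Put a variable with values in $\mathbb Z_\omega$ on each edge of the $k\times k$ toroidal grid. Identify a grid vertex with the set $c$ of its four variables, and call it a *site*. The constraint at site $(i,j)$ requires its two row variables to have a common value $v$ and its two column variables to have a common value $v'$. It further requires $v=v'$ if $i=j$, and $vv'\in E(\Gamma_0)$ if $i\ne j$. These constraints are satisfiable exactly when $\Gamma_0$ has a $k$-clique.

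A *position* is a pair $(c,\varepsilon)$ with $\varepsilon\in\{0,1\}$. There are $\kappa=2k^2$ positions and $s=\binom\kappa2$ pairs of positions. Write each pair once as $\alpha=(c,\varepsilon)$, $\beta=(c',\varepsilon')$ with $\varepsilon\le\varepsilon'$. Give it a nonempty list $L_{\alpha\beta}\subseteq\mathbb Z_\omega^{c\cap c'}$, initially equal to

- $\{0\}$, if $\varepsilon=\varepsilon'$;
- the set of tuples satisfying the constraint at $c$, if $c=c'$;
- all of $\mathbb Z_\omega^{c\cap c'}$, otherwise.

For disjoint sites, the list consists of the empty tuple. Lists will only shrink. An assignment $\chi$ to the variables *respects* the lists if $(\varepsilon'-\varepsilon)\chi|_{c\cap c'}\in L_{\alpha\beta}$ for every pair. Every satisfying assignment respects the initial lists.

**Step 2: a balanced graph for the current lists.** Put
$$
\ell=\lceil4\log_2\omega\rceil,\qquad
d_{\alpha\beta}=\left\lfloor\log_2\frac{\omega^{|c\cap c'|}}{|L_{\alpha\beta}|}\right\rfloor.
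$$
This number is zero for disjoint sites. Each site meets itself and four others, so the degree bound $9$ holds and Lemma 4.5 gives sets $S_\alpha$.

The vertices of $\Gamma$ are the triples $(\alpha,z,\zeta)$ with $\alpha=(c,\varepsilon)$, $z\in\mathbb Z_\omega^c$ and $\zeta\in\{0,1\}^{S_\alpha}$. There are at most $\kappa\omega^{O(1)}$ of them. For each pair $\alpha\beta$, join $(\alpha,z,\zeta)$ to $(\beta,z',\zeta')$ if $\zeta,\zeta'$ agree on $S_\alpha\cap S_\beta$ and
$$
z'|_{c\cap c'}-z|_{c\cap c'}\in L_{\alpha\beta}.
$$
Call this difference the *value* of the edge, and let $E_{\alpha\beta}$ be the set of these edges. Each value in the list is carried by exactly $\omega^{8-|c\cap c'|}2^{|S_\alpha\cup S_\beta|}$ edges. With $M=\omega^82^{51\ell}$, this gives
$$
2^{-2^\kappa-1}M\le|E_{\alpha\beta}|\le M. \tag{3}
$$

**Step 3: cliques and assignments.** A $\kappa$-clique has one vertex at each position. For each $\varepsilon$, its vectors $z$ at the positions $(c,\varepsilon)$ agree on overlaps, and so form an assignment $\theta_\varepsilon$. The difference $\theta_1-\theta_0$ satisfies all constraints. Thus $\Gamma$ has no $\kappa$-clique if the constraints are unsatisfiable.

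Conversely, let $\chi$ respect the lists. Choose an assignment $\theta$ and a string $\zeta\in\{0,1\}^{68\ell}$ independently and uniformly. The vertices
$$
\big(\alpha,\ (\theta+\varepsilon\chi)|_c,\ \zeta|_{S_\alpha}\big),\qquad\alpha=(c,\varepsilon),
$$
form a $\kappa$-clique. Its edge in $E_{\alpha\beta}$ is uniform among the edges of value $(\varepsilon'-\varepsilon)\chi|_{c\cap c'}$.

**Step 4: shrinking a list.** Call the supposed algorithm with $\delta=s^{-s-2}2^{-2^\kappa-1}$. If $|Z|>\delta|E|$, stop the whole computation and answer YES.

Otherwise, call a value in $L_{\alpha\beta}$ *heavy* if $Z$ contains at least a $1/s$ fraction of the edges of $E_{\alpha\beta}$ with that value. By (3), the fraction of heavy values in each list is at most
$$
\frac{s|Z|}{|E_{\alpha\beta}|}\le\delta s^22^{2^\kappa+1}=s^{-s}.
$$
For each pair $\alpha\beta$ that has a heavy value, recurse from Step 2 with that one list replaced by its heavy values. If the recursion ends without answering YES, answer NO.

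**Step 5: analysis.** Each list starts with at most $\omega^4$ values and stays nonempty. Along a branch it therefore shrinks at most $(4/s)\log_s\omega$ times. The recursion has depth at most $4\log_s\omega$ and at most $s$ children per node, so it makes at most $2\omega^4$ calls. The total time is $f(k)\omega^{O(1)}$.

If the constraints are unsatisfiable, Step 3 and property 2 show that the answer is NO.

Suppose instead that $\chi$ satisfies them and the answer is NO. At any node whose lists $\chi$ respects, $Z$ meets the random clique of Step 3 with probability one. So one of its $s$ edges lies in $Z$ with probability at least $1/s$. The value of that edge is heavy, and $\chi$ respects the lists at the corresponding child. This produces an infinite branch, a contradiction.

In the randomized case, repeat each call $O(\log\omega)$ times and keep the smallest $Z$. A union bound over the calls makes the error probability at most $1/3$. ∎

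**Theorem 4.7.** The following hold for Problem 2.2, even for irreducible systems with $m=p\le n$ in which each input actuates one state.

(i) Under (H2), no polynomial-time algorithm has a sublinear approximation ratio. In particular, ratio $o(\gamma)+n^{o(1)}$ is impossible.

(ii) Under (H1), no polynomial-time algorithm has a subpolynomial approximation ratio.

*Proof.* From an algorithm with such a ratio $\rho$, we build the algorithm of Lemma 4.6. If $|E|<2s$, search for a clique directly, and return $E$ if there is one and $\emptyset$ otherwise.

If $|E|\ge2s$, apply Algorithm 4.1, using the random setting for (i) and the explicit setting for (ii). Recall that $\gamma=b$ in the random setting. By (2) and Definition 3.5, we can compute $b_0$ from $\kappa,\delta$ so that the ratio on the constructed instance satisfies
$$
\rho\le\frac{\delta b}{2sc_\kappa}\le\frac{\delta\gamma}{2sh}.
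$$
The instance is feasible by Lemma 4.3(iii), so the algorithm returns a $\gamma$-resilient set $K$.

The *load* of $e\in E$ is the number of links of $K$ at the inputs of $\{e\}\times W$. Return the set $Z$ of edges with load at least $\gamma|W|/(2sh)$.

By Lemmas 4.2(i) and 4.3(i), the $s$ edges of any $\kappa$-clique have total load at least $\gamma|W|/(2h)$. One of them belongs to $Z$, which proves property 1.

If there is no $\kappa$-clique and the maps have no tangle of size at most $2\gamma$, then $K_\Delta$ is $\gamma$-resilient. Hence $|K|\le\rho|E||W|$, and
$$
|Z|\le\frac{2sh|K|}{\gamma|W|}\le\frac{2sh\rho}{\gamma}|E|\le\delta|E|.
$$
Property 2 follows from Lemma 4.1, and Lemma 4.6 completes the proof. ∎

For fixed $\gamma$, the relevant lower bound is that of [1], with a simple padding.

**Proposition 4.8.** For every fixed $\gamma\ge1$ and $\epsilon\in(0,1)$, Problem 2.2 has no polynomial-time $(1-\epsilon)\ln n$-approximation unless P = NP.

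*Proof.* Given a set cover instance with optimum $c$, use the system of [1]. It has a self-looped state for each element, one input actuating all states, and an output for each set. Add $\gamma$ outputs that sense all states.

A link set is $\gamma$-resilient exactly when its outputs sense every state at least $\gamma+1$ times. Thus $\mathrm{OPT}\le c+\gamma$, and every solution contains a cover by original sets. If $c<2\gamma/\epsilon$, exhaustive search finds an optimal cover. Otherwise the supposed algorithm gives a cover of size at most $(1-\epsilon/2)c\ln n$. Achieving this ratio for set cover is NP-hard [20]. ∎

## 5. Approximation Algorithm for the Design Problem for General Systems

Put $r=\gamma+1$ and fix an optimal solution $K^*$. Condition (a) requires a surviving link, so $\mathrm{OPT}\ge r$. Both conditions of Proposition 3.1 are preserved by adding links. We therefore secure them separately and take a union.

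### A. Cuts and a Small Core

Let $U_x$ be the set of inputs that reach state $x$ in the open-loop digraph, and let $Y_x$ be the set of outputs that $x$ reaches. Let $G$ be the bipartite graph of pairs $(u,y)$ such that $u$ reaches $y$. Thus $G=\bigcup_xU_x\times Y_x$.

For $I\subseteq U$ and $J\subseteq Y$, we call $(I,J)$

- an *$x$-cut* if $I\cup J$ is a vertex cover of $G$, $U_x\subseteq I$ and $Y_x\subseteq J$;
- a *rank cut* if deleting columns $I$ and rows $J$ from $P_0=\begin{pmatrix}\bar A&\bar B\\ \bar C&0\end{pmatrix}$ leaves rank less than $n$.

The links of a cut are those in $I\times J$.

**Lemma 5.1.** Condition (a) survives any $\gamma$ failures in $K$ if and only if $K$ has at least $r$ links in every $x$-cut, for every $x$. The same holds for condition (b) and rank cuts.

*Proof.* It suffices to show that each condition holds exactly when $K$ meets every cut of the corresponding kind.

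For (a), form a digraph on $U\cup Y$ with arcs $u\to y$ for $(u,y)\in G$ and $y\to u$ for $(u,y)\in K$. Condition (a) holds at $x$ exactly when this digraph has a path from $Y_x$ to $U_x$. There is no such path exactly when some vertex set contains $Y_x$, avoids $U_x$, and has no outgoing arc. Writing this set as $J\cup(U\setminus I)$, this says that $(I,J)$ is an $x$-cut missed by $K$.

Condition (b) fails exactly when fewer than $n+m+p$ rows and columns cover $T(K)$. Consider covers whose input rows are exactly $U\setminus I$ and whose output columns are exactly $Y\setminus J$. They cover the block $K$ exactly when $K$ misses $I\times J$. The identity blocks force them to contain the input columns $I$ and the output rows $J$. This accounts for $m+p$ lines. What remains to be covered is $P_0$ without columns $I$ and rows $J$. Fewer than $n$ further lines suffice exactly when $(I,J)$ is a rank cut. ∎

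The next lemma handles low rank for both conditions.

**Lemma 5.2.** Let $P$ be a pattern with rows $V\cup Y$ and columns $V\cup U$, where $V$ may be empty. Suppose the rows $V$ are independent, the columns $V$ are independent, and $\operatorname{rank}P=|V|+t$ with $t\le r$. Let $\pi(I,J)$ be the rank after deleting columns $I\subseteq U$ and rows $J\subseteq Y$.

One can find in polynomial time a set $K^\circ$ of fewer than $9r^2$ links with the following property. Whenever $\pi(I,J)\le|V|$, there are $I'\subseteq I$ and $J'\subseteq J$ such that

(i) $\pi(I',J')=\pi(I,J)$;

(ii) $I'\cup J'$ contains every member of $I\cup J$ whose deletion alone lowers the rank of $P$;

(iii) $K^\circ$ contains at least $r$ links of $I'\times J'$, or all of them.

*Proof.* Consider the matroid of the columns $U$ modulo the span of the columns $V$, and that of the rows $Y$ modulo the span of the rows $V$. Both have rank $t$. Write $\operatorname{rk}$ for their rank functions.

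Choose a basis of $U$, then a basis of the remaining elements, and so on. Stop when these *layers* contain at least $2r$ elements, or when only loops remain. Their union $U^\circ$ has fewer than $2r+t\le3r$ elements. Construct $Y^\circ$ in the same way, and put $K^\circ=U^\circ\times Y^\circ$.

Given $(I,J)$, let $U\setminus I'$ and $Y\setminus J'$ be the closures of $U\setminus I$ and $Y\setminus J$. Each restored column or row lies in the span of columns or rows of $P$ that were already retained. This proves (i) and (ii).

Frobenius' rank inequality gives
$$
\pi(I',J')\ge\big(|V|+\operatorname{rk}(U\setminus I')\big)+\big(|V|+\operatorname{rk}(Y\setminus J')\big)-(|V|+t).
$$
Consequently,
$$
\operatorname{rk}(U\setminus I')+\operatorname{rk}(Y\setminus J')\le t. \tag{4}
$$

Suppose $I'\times J'\not\subseteq K^\circ$. Then both sets are nonempty, and by symmetry we may assume there is $y\in J'\setminus Y^\circ$. Put $c=t-\operatorname{rk}(U\setminus I')$. Since $U\setminus I'$ is a proper flat, $c\ge1$. The first input layer has at least $c$ elements in $I'$.

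The element $y$ lies outside a flat, so it is not a loop. Hence $|Y^\circ|\ge2r$. Every output layer spans $y$, so it has an element outside the flat $Y\setminus J'$. By (4), it has at most $c$ elements inside that flat. Therefore
$$
|J'\cap Y^\circ|\ge\frac{|Y^\circ|}{c+1}\ge\frac rc.
$$
Multiplying by $|I'\cap U^\circ|\ge c$ proves (iii). ∎

### B. Securing Condition (b)

**Lemma 5.3.** One can find in polynomial time a set $K_b$ with at least $r$ links in every rank cut and $|K_b|\le9r\,\mathrm{OPT}$.

*Proof.* By feasibility, every rank cut contains at least $r$ links. In particular, neither $(U,\emptyset)$ nor $(\emptyset,Y)$ is a rank cut. So the state columns of $P_0$ are independent, and so are its state rows. Write $\operatorname{rank}P_0=n+t$.

**Case $t\le r$.** Take $K_b=K^\circ$ from Lemma 5.2, applied to $P_0$ with $V=X$. For a rank cut $(I,J)$, the pair $(I',J')$ is again a rank cut, and so contains at least $r$ links. By (iii), at least $r$ of them lie in $K_b$. Also $|K_b|<9r^2\le9r\,\mathrm{OPT}$.

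**Case $t>r$.** Find a perfect matching of $T(U\times Y)$ that uses as few links as possible, say $d$. Then $d\le\mathrm{OPT}$. The input rows and output columns not used by these links are matched within the identity blocks. The rest of the matching gives a nonsingular submatrix of $P_0$ of order $n+d$ containing all state rows and columns. In particular, $d\le t$.

A nonsingular submatrix whose order is less than the rank can be enlarged by one row and one column, because its Schur complement is nonzero. Enlarge ours to order $n+\tau$, where $\tau=\max(d,r)$. Let $U',Y'$ be its inputs and outputs, so that $|U'|=|Y'|=\tau$.

Deleting a row or column lowers the rank by at most one. Thus every rank cut satisfies $|I\cap U'|+|J\cap Y'|>\tau$, and every perfect matching between $U'$ and $Y'$ meets $I\times J$. Let $K_b$ consist of $r$ disjoint such matchings. Its size is $r\tau\le r\,\mathrm{OPT}$. ∎

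### C. Securing Condition (a)

States in the same strongly connected component of the state digraph have the same cuts. Let $\lambda\le n$ be the number of these components. In this subsection, $t$ denotes the matching number of $G$.

**Lemma 5.4.** If $t\le r$, one can find in polynomial time a set $K_a$ with at least $r$ links in every $x$-cut, for every $x$, and $|K_a|\le H(\lambda)\mathrm{OPT}+9r^2$.

*Proof.* Apply Lemma 5.2 to the biadjacency pattern of $G$, with $V=\emptyset$. The pairs with $\pi(I,J)=0$ are exactly the vertex covers.

Find a minimum vertex cover $U_c\cup Y_c$. By König's theorem, deleting any of its members lowers the rank. Since $U_x\times Y_x\subseteq G$, we have $Y_x\subseteq Y_c$ or $U_x\subseteq U_c$. Put $\Lambda_x=U_x\times Y$ in the first case, and $\Lambda_x=U\times Y_x$ otherwise. For a link set $S$ disjoint from $K^\circ$, define
$$
\psi_x(S)=\min\Big\{r,\ \min_{x\text{-cuts }(I,J)}\big|\big(K^\circ\cup(S\cap\Lambda_x)\big)\cap(I\times J)\big|\Big\}.
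$$
This is computed by a minimum cut in the digraph from Lemma 5.1, with infinite capacities on the arcs of $G$. It is nondecreasing, with increments at most one. We prove two further properties when $Y_x\subseteq Y_c$. The other case is symmetric.

*The function $\psi_x$ is submodular.* Let $(I_1,J_1)$ and $(I_2,J_2)$ attain the inner minimum for $S_1$ and $S_2$. Use the $x$-cut $(I_1\cup I_2,J_1\cap J_2)$ for $S_1\cup S_2$, and $(I_1\cap I_2,J_1\cup J_2)$ for $S_1\cap S_2$. The total contribution of $K^\circ$ does not increase, by submodularity of directed cuts.

A link $(u,y)\in\Lambda_x$ lies in an $x$-cut $(I,J)$ exactly when $y\in J$. If it belongs to both $S_1$ and $S_2$, its total contribution is unchanged. If it belongs to only one, its contribution cannot increase. So the inner minimum is submodular. Truncating a nondecreasing submodular function at $r$ preserves submodularity.

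*We have $\psi_x(K^*\setminus K^\circ)=r$.* Given an $x$-cut $(I,J)$, take $(I',J')$ from Lemma 5.2. It is a vertex cover by (i), and $Y_x\subseteq J'$ by (ii). If $K^\circ$ has $r$ links in $I'\times J'$, we are done. Otherwise $I'\times J'\subseteq K^\circ$. The pair $(I'\cup U_x,J')$ is an $x$-cut whose links all lie in $I\times J$. It contains at least $r$ links of $K^*$, and each of these lies in $K^\circ$ or in $\Lambda_x$.

Let $\psi$ be the sum of $\psi_x$ over one state from each component. By Proposition 3.3(i), the greedy algorithm finds $S$ with $\psi(S)=\lambda r$ and $|S|\le H(\lambda)\mathrm{OPT}$. Take $K_a=K^\circ\cup S$. ∎

**Lemma 5.5.** The conclusion of Lemma 5.4 also holds if $t>r$.

*Proof.* Since $(U_x,Y)$ is an $x$-cut, the weights $\deg_{K^*}(u)/r$ form a fractional hitting set of the sets $U_x$. Their sum is $\mathrm{OPT}/r$. Proposition 3.3(ii) gives a set $U_1$ meeting every $U_x$, of size at most $H(\lambda)\mathrm{OPT}/r$. Obtain $Y_1$ in the same way.

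Add to these sets the endpoints of a matching of size $r+1$ in $G$. Each now has size at most
$$
M=H(\lambda)\mathrm{OPT}/r+r+1.
$$
Extend that matching to a maximal matching $\{(u_i,y_i):i\in\mathbb Z_\tau\}$ of $G[U_1,Y_1]$. Here $r<\tau\le M$. The set $K_a$ consists of two families.

- Take the links $(u_{i+j},y_i)$ for $i\in\mathbb Z_\tau$ and $1\le j\le r$.
- Take the unmatched members of $U_1$, and add other members of $U_1$ if needed to obtain $r$ of them. Do the same in $Y_1$. Number both sets, and link the $i$th member of the larger one to members $i+1,\dots,i+r$ of the smaller one, cyclically.

Every member of $U_1\cup Y_1$ now has at least $r$ links within $U_1\times Y_1$. Moreover,
$$
|K_a|\le r\tau+r\max(M-\tau,r)\le rM+r^2\le H(\lambda)\mathrm{OPT}+3r^2.
$$

Fix an $x$-cut $(I,J)$ and let $S=\{i:y_i\in J\}$. Since $I\cup J$ covers $G$, we have $u_i\in I$ for all $i\notin S$.

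**Case $\emptyset\ne S\ne\mathbb Z_\tau$.** Consider the digraph with arcs $i\to i+j$ for $1\le j\le r$. Each arc leaving $S$ gives a link in the cut. Rotate the indices so that $0\in S$ and $1\notin S$. Ignoring directions, there are $2r-1$ arc-disjoint paths between $0$ and $1$:

- the arc $0\to1$;
- the pairs $0\to j$, $1\to j$ for $2\le j\le r$;
- the pairs $-j\to0$, $-j\to1$ for $1\le j<r$.

Every vertex has equal in-degree and out-degree, so equally many arcs enter and leave $S$. Hence at least $r$ leave it.

**Case $S=\mathbb Z_\tau$.** If some $u_i$ lies in $I$, its $r$ links from the first family lie in the cut. Suppose no $u_i$ lies in $I$. Each unmatched $y\in Y_1$ is reached from a state, and so has a neighbour in $U_1$. By maximality, this neighbour is some $u_i$, which forces $y\in J$. Thus $Y_1\subseteq J$. Any input in $U_1\cap U_x$ then has $r$ links in the cut.

**Case $S=\emptyset$.** All $u_i$ lie in $I$ and no $y_i$ lies in $J$. The symmetric argument gives $U_1\subseteq I$. Any output in $Y_1\cap Y_x$ then has $r$ links in the cut. ∎

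### D. Algorithm and Approximation Ratio

**Algorithm 5.1** (Resilient feedback design).

*Input:* a feasible instance of Problem 2.2.

1. Compute the sets $U_x,Y_x$, the graph $G$ and its matching number.
2. Construct $K_a$ by Lemma 5.4 if this number is at most $\gamma+1$, and by Lemma 5.5 otherwise.
3. Put $K_b=\emptyset$ if the system is structurally cyclic. Otherwise construct $K_b$ by Lemma 5.3.
4. Return $K=K_a\cup K_b$.

**Theorem 5.6.** Consider any feasible instance of Problem 2.2 whose state digraph has $\lambda$ strongly connected components. Algorithm 5.1 runs in deterministic time polynomial in $n+m+p$, with exponent independent of $\gamma$. It returns a $\gamma$-resilient set with
$$
|K|\le\big(H(\lambda)+18(\gamma+1)\big)\,\mathrm{OPT}.
$$
The ratio is therefore $\ln n+O(\gamma)$ in general and $O(\gamma)$ for irreducible systems. For structurally cyclic systems, $|K|\le H(\lambda)\mathrm{OPT}+9(\gamma+1)^2$.

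*Proof.* A structurally cyclic system satisfies (b) without links. Resilience thus follows in all cases from Lemma 5.1 and Lemmas 5.3–5.5. The size bounds follow by adding the bounds in those lemmas and using $r\le\mathrm{OPT}$. Feasibility gives $r\le mp$, so all steps use polynomially many reachability, matching and minimum-cut computations. ∎

## 6. Conclusion

We approximated the sparsest resilient feedback problem within $\ln n+O(\gamma)$ for arbitrary structured plants, when all links are available at unit cost. The coefficient of $\ln n$ cannot be reduced for any fixed $\gamma$ unless P = NP. Under (H2), the term $O(\gamma)$ cannot be replaced by $o(\gamma)$, even if an additional $n^{o(1)}$ is allowed. Under (H1), both the design problem and the failure margin $\mu$ are hard to approximate within any subpolynomial factor, already for irreducible systems.

It remains open whether the linear lower bound follows from (H1) or from P ≠ NP, and whether any dependence on $\gamma$ is needed for structurally cyclic systems. Our algorithm does not cover link costs or forbidden links, including the back-edge restriction of [1].
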